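# THE PRICE OF FIXING THE NUMBER OF DISTINCT OBSERVATIONS IN A BOOTSTRAP SAMPLE

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Rao, Pathak and Koltchinskii proposed that every bootstrap sample should contain the same number $m\approx .632n$ of distinct observations. We determine, up to absolute constants, how much such a constraint must change the bootstrap distribution. The statistics considered are all those computable by $K$ adaptively chosen comparisons of a bootstrap mean with a threshold. No moment, smoothness or non-lattice condition is imposed. For large $n$, distinct data points and $K\ge\log n$, the least worst-case total variation distance from Efron's bootstrap, over all resampling plans with exactly $m$ distinct observations, is of order
$$\min\{1,\ K/n+\sqrt K\,|m/n-(1-e^{-1})|\}.$$
Conditioning Efron's bootstrap on the number of distinct observations achieves this bound for every data set. We also compare the original sequential scheme with an ordinary bootstrap of independent random size. Their distance is $O(\sqrt{K/n})$ for $K\ge\log n$, and is smaller for events that are stable under small changes of the resample size. Under such stability and an explicit growth condition on $K$, second-order correctness of the ordinary bootstrap at resample sizes near $n$ passes to the sequential bootstrap. The main tool is a complex hypercontractive inequality for Poisson-type counts.

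*Keywords and phrases:* bootstrap, sequential resampling, information content, second-order correctness, minimax resampling plan, Poissonization, complex hypercontractivity

*AMS subject classification:* Primary 62G09; Secondary 60E15, 62L10

## 1. INTRODUCTION

Fix an observed sample $\mathcal S=(X_1,\dots,X_n)$ with values in an arbitrary set. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{1,\dots,n\}$. All probabilities in this paper refer to resampling, with $\mathcal S$ held fixed. The first $t$ draws determine a vector of multiplicities $W_t$ and an empirical measure $\hat P_t$:
$$W_{t,j}=\#\{l\le t:\xi_l=j\},\qquad \hat P_t=t^{-1}\sum_{j=1}^nW_{t,j}\,\delta_{X_j}.$$
Efron's (1979) bootstrap distribution of a statistic $T$ is the law of $T(W_n)$.

Let $\nu(w)$ be the number of nonzero coordinates of $w$. Put $\nu_t=\nu(W_t)$, $\alpha=1-e^{-1}$ and $m_n=\lfloor\alpha n\rfloor$. The classical occupancy formulas give
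$$E\nu_n=\alpha n+O(1),\qquad \operatorname{Var}\nu_n=(e^{-1}-2e^{-2})n+O(1).\tag{1.1}$$

Rao, Pathak and Koltchinskii (1997) regard $\nu_n$ as the information content of the resample and argue that it should not fluctuate. Their *sequential bootstrap* uses $W_N$, where
$$N=\max\{t:\nu_t=m_n\}.\tag{1.2}$$
They prove that $\hat P_N-\hat P_n=O_p(n^{-3/4})$ uniformly over a Donsker class, and they ask about second-order correctness.

Babu, Pathak and Rao (1999) establish second-order correctness through Edgeworth expansions, working with a conditioned Poisson approximation to the scheme. Jiménez-Gamero, Muñoz-García and Pino-Mejías (2004) prove consistency, for the median, of the *reduced bootstrap*, which restricts $\nu_n$ to an interval. For tree ensembles, Peng (2025) studies the effect of fixing the information content by simulation.

The theorems just described treat particular classes of regular statistics. We take up the general questions behind them. What is lost when the information content is fixed? Which statistics are affected? Which $m$, and which plan, make the loss smallest?

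As an illustration, let $X_1,\dots,X_n$ be any real numbers and let $\hat\mu_n$ be the bootstrap mean. We shall see that
$$\sup_x\big|P(\hat\mu_n\le x\mid\nu_n=m_n)-P(\hat\mu_n\le x)\big|\le C\,\frac{\log n}{n},$$
with an absolute constant $C$. The data may be lattice valued or dominated by a few outliers, so neither distribution need be close to normal.

In general, say that a statistic has *depth* at most $K$ if it is determined by $K$ successive questions of the form "is the bootstrap mean of $g$ at most $c$?". The function $g$ and the threshold $c$ may depend on $\mathcal S$ and on earlier answers. For a resampling plan $Q$, let $\Delta_K(Q)$ be the largest total variation distance between the laws of such a statistic under $Q$ and under Efron's plan. Our main result, Theorem 4.2, states that for large $n$, $1\le m\le n$ and $K\ge\log n$,
$$\inf_{Q:\ \nu=m}\Delta_K(Q)\ \asymp\ \min\Big\{1,\ \frac Kn+\sqrt K\,\Big|\frac mn-\alpha\Big|\Big\}.\tag{1.3}$$
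The upper bound holds for all data and is achieved by the law of $W_n$ given $\nu_n=m$. The lower bound requires that the observations can be told apart.

Thus, in this range of $K$, the information content can be fixed at vanishing cost if and only if $K=o(n)$ and $m/n=\alpha+o(K^{-1/2})$. The cost can be made $o(n^{-1/2})$ if and only if $K=o(\sqrt n)$ and $m=\alpha n+o(\sqrt{n/K})$. In particular, $1-e^{-1}$ is the only limiting fraction that reproduces Efron's bootstrap on the whole class.

The size of the sequential sample is random, so we compare it with an ordinary resample whose size is an independent copy of $N$ (Theorem 4.3). Corollary 4.3.1 then transfers second-order correctness to the scheme (1.2) itself, under a depth condition and a stability condition.

## 2. AN APPROACH THROUGH COMPARISONS

Write $\mathbb Z_+=\{0,1,\dots\}$, $|w|=\sum_jw_j$ and $\mathcal W_t=\{w\in\mathbb Z_+^n:|w|=t\}$. A *comparison* is a question
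$$\text{“is }\textstyle\sum_jg_jw_j\le c\text{?”},\qquad g_1,\dots,g_n,c\in\mathbb R.$$
On $\mathcal W_t$, every question about a bootstrap mean $\hat P_tg$ of the kind above is a comparison. If the $X_j$ are distinct, the converse holds as well.

A function on $\mathbb Z_+^n$, or on $\mathcal W_t$, has *depth at most $K$* if it is computed by a binary decision tree of height at most $K$ whose internal nodes are comparisons. The values at the leaves are arbitrary. The depth of an event is that of its indicator. Three examples indicate the scope of the definition.

(a) The event that a bootstrap mean, in any dimension, lies in an intersection of $K$ half-spaces has depth at most $K$.

(b) A quantile of the resampled values of a real feature is one of $n$ known numbers. Bisection finds it with $\lceil\log_2n\rceil$ comparisons.

(c) If $0\le g\le1$, then $b$ comparisons place $\hat P_tg$ in an interval of length $2^{-b}$. Consider a fitting algorithm with $l$ steps, each of which reads $d$ such rounded means, for instance the coordinates of a gradient. Its entire trajectory has depth at most $ldb$, whether or not it converges.

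A *plan* is a probability measure on $\mathbb Z_+^n$. Let $\mathcal Q_m$ be the set of plans under which $\nu=m$ almost surely. They need not be exchangeable or of fixed size. Define
$$\Delta_K(Q)=\sup\{|Q(B)-P(W_n\in B)|:\ B\text{ has depth at most }K\},$$
and let $Q_{t,m}$ be the law of $W_t$ given $\nu_t=m$. The event $\{N=t\}$ says that $\nu_t=m_n$ and that $\xi_{t+1}$ is new. Given the first $t$ draws with $\nu_t=m_n$, the latter has probability $1-m_n/n$. Therefore
$$\text{given }N=t,\text{ the vector }W_N\text{ has law }Q_{t,m_n}.\tag{2.1}$$

We describe the idea of the proof informally. Split the resample between two machines, so that $w=x+y$. A shallow event then decomposes economically into *rectangles* $A\times A'$ in the pair $(x,y)$. Indyk and Woodruff (2003) linked the counting of distinct elements to the two-machine problem of detecting a small correlation. For sign vectors, $K$ bits of communication cannot detect correlations much below $K^{-1/2}$; see Chakrabarti and Regev (2012), Hadar et al. (2019) and Girish et al. (2023). An estimate of that type suggests an error $\sqrt{K/n}$, which is too large for second-order conclusions. Nor does it allow conditioning on an exact value of $\nu_n$.

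Imaginary correlations overcome both difficulties. By Beckner's (1975) inequality, the density $\prod_j(1+i\theta x_jy_j)$ on pairs of sign vectors, with $|\theta|\le1$, gives a rectangle of probability $\mu$ a mass of modulus at most $\mu^{1/(1+\theta^2)}$. A disjoint union of $2^K$ rectangles thus has mass at most $2^{K\theta^2}$ in modulus. A bound of this kind on a complex disc controls second derivatives and permits Fourier inversion. Chang et al. (2026) use imaginary noise in a related way to prove a bilinear level-two inequality on the cube.

In our setting the parameter is a probability of deleting observations, and the multiplicities are unbounded. Section 3 proves the inequality needed there, without using the results just quoted.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The integer $n$ is at least a sufficiently large absolute constant $n_0$.

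## 3. MATHEMATICAL JUSTIFICATION: DELETING OBSERVATIONS WITH A COMPLEX PROBABILITY

Extend a function $f:\mathcal W_t\to[0,1]$ by zero to $\mathbb Z_+^n$. Say that $f$ has *cost at most $M$* if, for every product $\mu=\mu_1\otimes\mu_2$ of two probability measures on $\mathbb Z_+^n$, there are finitely many finite rectangles $R_l$ and numbers $c_l\ge0$ such that
$$f(x+y)=\sum_lc_l1_{R_l}(x,y)\quad\text{for all }x,y,\qquad \sum_lc_l\,\mu(R_l)^{3/4}\le M.\tag{3.1}$$
The rectangles may depend on $\mu$. The first lemma uses the familiar device of comparing two independent numbers by splitting at a median.

**Lemma 3.1.** If $f:\mathcal W_t\to[0,1]$ has depth at most $K$, then its cost is at most $(t+1)5^K$.

The same bound holds if, on $\{|x|+|y|=t\}$, the function $f(x+y)$ is a finite average of $[0,1]$-valued functions of $(x,y)$ of the following kind: for each value of $|x|$, the function is computed by at most $K$ adaptive questions "is $u(x)\le v(y)$?", with arbitrary real functions $u,v$.

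**Proof:** We claim that a finite rectangle $A\times A'$ can be partitioned into rectangles $R$, on each of which one given question has a constant answer, with
$$\sum\mu(R)^{3/4}\le5\,\mu(A\times A')^{3/4}.$$
Use induction on the cardinality of $A$. A null rectangle can be split into points. Otherwise let $u_0$ be a median of $u$ on $A$ under $\mu_1$, and put
$$A_-=A\cap\{u<u_0\},\quad A_+=A\cap\{u>u_0\},\quad A'_-=A'\cap\{v<u_0\},\quad A'_+=A'\setminus A'_-.$$
The answer is yes on $(A\setminus A_+)\times A'_+$ and no on $(A\setminus A_-)\times A'_-$.

Each of $A_\pm$ has at most half the mass of $A$. So the induction hypothesis applies to the remaining rectangles $A_+\times A'_+$ and $A_-\times A'_-$, whose total mass is at most $\mu(A\times A')/2$. The claim follows by concavity, since
$$2(1/2)^{3/4}+5\cdot2(1/4)^{3/4}<5.$$

Now start from the $t+1$ rectangles $\mathcal W_j\times\mathcal W_{t-j}$ and apply the claim at each level of the tree. This gives (3.1) with $M=(t+1)5^K$, and such representations can be averaged. Finally, a comparison applied to $x+y$ has the form $u(x)\le v(y)$. ∎

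For complex $\lambda$, let $\pi_\lambda(w)=e^{-\lambda}\lambda^w/w!$, $w\in\mathbb Z_+$. For $|z|<1$ and $\tau>0$ define
$$q_{z,\tau}=z\,\delta_0+(1-z)\,\pi_{\tau/(1-z)}.\tag{3.2}$$
This complex measure has mass $1$ and mean $\tau$. For $0\le z<1$, it describes deleting an observation with probability $z$ and raising the sampling intensity to compensate.

For $\beta\in[1/4,4]$ put
$$p=\pi_{\beta/2},\qquad p^\circ=p-\tfrac12p(0)\delta_0,\qquad\gamma=p^\circ/p^\circ(\mathbb Z_+).$$
The mass removed at zero will allow $\operatorname{Re}z$ to be negative in Theorem 3.1. In the next lemma $x,y,w$ are nonnegative integers.

**Lemma 3.2 (Splitting lemma).** For real $|\theta|\le1/2$ there is a symmetric kernel $k=k_\theta:\mathbb Z_+^2\to\mathbb C$ with the following properties.

(i) $\sum_y(k(x,y)-1)\gamma(y)=0$ for every $x$.

(ii) $\sum_{x+y=w}(k(x,y)-1)p^\circ(x)p^\circ(y)=q_{i\theta,\beta}(w)-\pi_\beta(w)$ for every $w$.

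(iii) $k=1+i\theta h+\theta^2g$, where $h$ is real, $|h|\le C\sqrt{(1+x)(1+y)}$ and $|g|\le C(1+x)(1+y)$.

(iv) $|k(x,y)|\le1+C\theta^2(1+x+y)$.

**Proof:** Let $\lambda=1/(1-i\theta)$. Then $|\lambda|\le1$, $|\lambda-1|\le|\theta|$ and $\operatorname{Re}(1-\lambda)\le\theta^2$. For an entire function $\phi$ define, integrating along segments,
$$J[\phi]=i\theta\int_0^1u\,\phi(u)\,du+(1-i\theta)\int_1^\lambda(\lambda-u)\phi(u)\,du.\tag{3.3}$$
Since $(1-i\theta)(\lambda-1)=i\theta$, integration by parts gives
$$J[\phi'']=i\theta\,\phi(0)+(1-i\theta)\phi(\lambda)-\phi(1).\tag{3.4}$$
Put
$$\psi_u(x)=\frac{\partial_u\pi_{\beta u/2}(x)}{p(x)}=\partial_u\big(u^xe^{\beta(1-u)/2}\big),$$
and define
$$k(x,y)=1+\frac{p(x)p(y)}{p^\circ(x)p^\circ(y)}\,J\big[u\mapsto4\psi_u(x)\psi_u(y)\big].$$
The ratio in front lies in $[1,4]$ and equals $1$ when $xy>0$.

The generating function of $\psi_up$ is $s\mapsto\frac\beta2(s-1)e^{\beta u(s-1)/2}$. It vanishes at $s=1$, which gives (i). Squaring it shows that $4(\psi_up)*(\psi_up)=\partial_u^2\pi_{\beta u}$. With (3.4), this gives (ii).

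Writing $w=x+y$, we have
$$4\psi_u(x)\psi_u(y)=\big(4xy\,u^{w-2}-2\beta w\,u^{w-1}+\beta^2u^w\big)e^{\beta(1-u)},\tag{3.5}$$
where terms with zero coefficient are omitted. For this function the first integral in (3.3) is real. Its modulus is at most $C(1+xy/w)\le C(1+\sqrt{xy})$, with $0/0=0$. The second path lies in the closed unit disc, so the second integral is $O(\theta^2(1+x)(1+y))$. This proves (iii). If $xy=0$, then $|h|\le C$, and (iv) follows from $|k|\le|1+i\theta h|+\theta^2|g|$.

Now let $xy>0$. Put $b=4xy/w^2\in(0,1]$ and $\phi(u)=u^we^{\beta(1-u)}$. Then (3.5) equals $b\phi''(u)+R(u)$, where
$$R(u)=\big(bw\,u^{w-2}+(1-b)(\beta^2u^w-2\beta w\,u^{w-1})\big)e^{\beta(1-u)}.$$
On the unit disc, $|R(u)|\le Cw|u|^{w-2}$. Hence $J[R]=i\theta r+O(\theta^2w)$, with $r$ real and $|r|\le C$. By (3.4),
$$k(x,y)=A+i\theta r+O(\theta^2w),\qquad A=1-b+b\,\lambda^{w-1}e^{\beta(1-\lambda)}.$$
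The bounds on $\lambda$ give $|A|\le1+C\theta^2$ and $|\operatorname{Im}A|\le C|\theta|w$. Therefore
$$|A+i\theta r|^2=|A|^2+2\theta r\operatorname{Im}A+\theta^2r^2\le1+C\theta^2w,$$
which proves (iv). ∎

**Lemma 3.3 (Hypercontractivity).** There are absolute constants $C_1,\theta_1>0$ such that, for $|\theta|\le\theta_1$, the number $\delta=C_1\theta^2$ is at most $1/8$ and the following holds. For every $l$ and all finite $A,A'\subset\mathbb Z_+^l$,
$$\Big|\sum_{x\in A,\,y\in A'}\prod_{j=1}^lk_\theta(x_j,y_j)\gamma(x_j)\gamma(y_j)\Big|\le\big(\gamma^{\otimes l}(A)\,\gamma^{\otimes l}(A')\big)^{1-\delta}.\tag{3.6}$$

**Proof:** In this proof $x,y$ are independent with law $\gamma$, so that $Ee^{2x}\le C$. We first show that, for finitely supported complex functions $a,b$,
$$S:=E[a(x)b(y)k(x,y)]\quad\text{satisfies}\quad|S|\le\|a\|_r\|b\|_r,\qquad r=1/(1-\delta).\tag{3.7}$$
Multiplying $a$ and $b$ by constants, assume that $E|a|=E|b|=1$ and $Ea,Eb\in[0,1]$. Put $D_a=E|a|\log|a|\ge0$, define $D_b$ likewise, and let $D=D_a+D_b$. Jensen's inequality gives $E|a|^r\ge e^{(r-1)D_a}$, and so $\|a\|_r\|b\|_r\ge e^{\delta D}$. It is enough to prove, for small $|\theta|$, that
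$$|S|\le1+C\theta^2D.\tag{3.8}$$
We use the entropy inequality $E(|a|\phi)\le D_a+\log Ee^\phi$. In particular, $E(|a|x)\le D_a+C$.

If $D\ge1$, then (3.8) follows from this last bound and Lemma 3.2(iv).

Suppose $D<1$, and write $\|\phi\|_*=E[(1+x)|\phi(x)|]$. Let $\phi=(1+x)\operatorname{sgn}(|a|-1)$. For $0<s\le1$, the entropy inequality applied to $s(\phi-E\phi)$ gives $s\,\||a|-1\|_*\le D_a+Cs^2$. Optimizing in $s$,
$$\||a|-1\|_*\le C\sqrt{D_a}.$$
This is a weighted Pinsker inequality of the type studied by Bolley and Villani (2005).

Write $a=|a|\omega$ with $|\omega|=1$, and put
$$\varepsilon^2=2(1-Ea)+2(1-Eb)\in[0,4].$$
Then $E(|a||\omega-1|^2)=2(1-Ea)\le\varepsilon^2$ and $Ea\,Eb\le1-\varepsilon^2/4$. Since $|a|\le\big||a|-1\big|+\sqrt{|a|}$, we have
$$|a-1|\le3\big||a|-1\big|+\sqrt{|a|}\,|\omega-1|.$$
Also $|\operatorname{Im}a|\le|a||\omega-1|$ and $E[(1+x)|a|]\le C$. The Cauchy–Schwarz inequality now yields
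$$\|a-1\|_*\le C(\sqrt D+\varepsilon),\qquad E\big[\sqrt{1+x}\,|\operatorname{Im}a|\big]\le C\varepsilon.\tag{3.9}$$
The same bounds hold for $b$.

By Lemma 3.2(i) and (iii),
$$S=Ea\,Eb+i\theta H+\theta^2\Gamma,$$
where $H=E[(a-1)(b-1)h]$ and $\Gamma=E[(a-1)(b-1)g]$. From (3.9), $|H|+|\Gamma|\le C(D+\varepsilon^2)$. Because $h$ is real, each term of $\operatorname{Im}H$ contains $\operatorname{Im}a$ or $\operatorname{Im}b$. Thus (3.9) also gives $|\operatorname{Im}H|\le C\varepsilon(\sqrt D+\varepsilon)$. For small $|\theta|$ it follows that
$$|\operatorname{Re}S|\le1-\frac{\varepsilon^2}4+C|\theta|\varepsilon(\sqrt D+\varepsilon)+C\theta^2(D+\varepsilon^2)\le1-\frac{\varepsilon^2}8+C\theta^2D.$$
As $D+\varepsilon^2\le5$, we also have $|\operatorname{Im}S|^2\le C\theta^2(D+\varepsilon^2)$. Hence, for small $|\theta|$,
$$|S|^2\le1-\varepsilon^2/8+C\theta^2(D+\varepsilon^2)\le1+C\theta^2D.$$
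This proves (3.8). Take $C_1$ to be its constant, and reduce $\theta_1$ so that $\delta\le1/8$. Then (3.7) holds.

The passage to products follows Beckner (1975). Restrict $\gamma$ to a finite set containing all coordinates of the points of $A\cup A'$. By (3.7), the operator $U$ with kernel $k$ is a contraction from $L^r$ to $L^{r'}$, where $r'\ge r$ is the conjugate exponent. If $V$ is another such contraction, Minkowski's inequality gives
$$\|(U\otimes V)a\|_{r'}\le\big\|\,\|Va\|_{L^r(x_1)}\big\|_{L^{r'}(y_2)}\le\big\|\,\|Va\|_{L^{r'}(y_2)}\big\|_{L^r(x_1)}\le\|a\|_r.$$
By induction $U^{\otimes l}$ is a contraction. Pairing $U^{\otimes l}1_A$ with $1_{A'}$ gives (3.6). ∎

We can now prove the main estimate of this section.

**Theorem 3.1.** Let $n/2\le t\le2n$ and $\tau=t/n$. Let $f:\mathcal W_t\to[0,1]$ have cost at most $e^L$, where $L\ge\log n$. Define
$$F(z)=\frac1{\pi_t(t)}\sum_{w\in\mathcal W_t}f(w)\prod_{j=1}^nq_{z,\tau}(w_j).$$
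Then $F$ is analytic for $|z|<1$ and $F(0)=Ef(W_t)$. There is an absolute constant $r_0>0$ such that, for $|z|\le r_0$,
$$0\le F(\operatorname{Re}z)\le C,\qquad|F(z)|\le\max\{F(\operatorname{Re}z),1/n\}\,e^{CL(\operatorname{Im}z)^2}.\tag{3.10}$$

**Proof:** The sum is finite, so $F$ is analytic. Independent Poisson variables conditioned on their sum are multinomial, which gives the value of $F(0)$.

Write $\rho=\operatorname{Re}z$ and $1-z=(1-\rho)(1-i\theta)$. Put $\beta=\tau/(1-\rho)$. For small $r_0$ we have $\beta\in[1/4,4]$ and $|\theta|\le2|\operatorname{Im}z|\le\theta_1$. By (3.2),
$$q_{z,\tau}=\rho\,\delta_0+(1-\rho)q_{i\theta,\beta}.$$
The measure $p*p-p^\circ*p^\circ$ is nonnegative and has mass $\frac34e^{-\beta}$ at zero. So, for small $r_0$ and either sign of $\rho$,
$$\chi=\rho\,\delta_0+(1-\rho)(p*p-p^\circ*p^\circ)$$
is a nonnegative measure. Its mass is $1-\vartheta$, where $\vartheta=(1-\rho)p^\circ(\mathbb Z_+)^2$. By Lemma 3.2(ii), $q_{z,\tau}$ is the image under $(x,y)\mapsto x+y$ of
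$$\chi\otimes\delta_0+\vartheta\,k_\theta\cdot(\gamma\otimes\gamma).$$

Expand the $n$-th tensor power of this measure. It becomes a probability mixture of measures $\Lambda_\theta^{I,v}$, where $I\subset\{1,\dots,n\}$ and $v\in\mathbb Z_+^{I^c}$. Under $\Lambda_\theta^{I,v}$, a coordinate $j\in I$ carries $k_\theta\cdot(\gamma\otimes\gamma)$, and a coordinate $j\notin I$ is fixed at $(v_j,0)$. The mixing weights $\vartheta^{|I|}\prod_{j\notin I}\chi(v_j)$ do not depend on $\theta$. (Hadar et al. (2019) likewise use shared randomness to move the base point of a correlation problem.)

Fix $I$ and $v$. Since $k_0=1$, the measure $\mu=\Lambda_0^{I,v}$ is the product of a law for $x$ and a law for $y$. Lemma 3.3 gives $|\Lambda_\theta^{I,v}(R)|\le\mu(R)^{1-\delta}$ for every finite rectangle $R$. Choose (3.1) for this $\mu$. Since $1-\delta=(1-4\delta)+\frac34\cdot4\delta$, Hölder's inequality gives
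$$\Big|\int f(x+y)\,d\Lambda_\theta^{I,v}\Big|\le\sum_lc_l\,\mu(R_l)^{1-\delta}\le\Big(\int f(x+y)\,d\mu\Big)^{1-4\delta}e^{4\delta L}.$$
Average over $I,v$ by Jensen's inequality, and use $\pi_t(t)\ge cn^{-1/2}$. This gives
$$|F(z)|\le F(\rho)^{1-4\delta}\big(C\sqrt n\,e^L\big)^{4\delta}.$$
The second bound in (3.10) follows, because $F(\rho)^{1-4\delta}\le\max\{F(\rho),1/n\}\,n^{4\delta}$ and $L\ge\log n$.

Finally, $q_{\rho,\tau}$ is a probability measure whose masses at $0$ and $1$ are at least $c$. Its characteristic function therefore has modulus at most $e^{-cu^2}$ for $|u|\le\pi$. By Fourier inversion, every atom of its $n$-fold convolution is at most $Cn^{-1/2}$. Hence $0\le F(\rho)\le C$. ∎

## 4. MATHEMATICAL JUSTIFICATION: RATES FOR PLANS WITH FIXED INFORMATION CONTENT

Put $\alpha(\tau)=1-e^{-\tau}$ and $\sigma^2(\tau)=e^{-\tau}-(1+\tau)e^{-2\tau}$, which is positive for $\tau>0$. We first show that the regression of a low-cost statistic on the information content is almost linear and has small slope.

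**Theorem 4.1.** Let $n/2\le t\le2n$ and $\tau=t/n$. Let $f:\mathcal W_t\to[0,1]$ have cost at most $e^L$, where $L\ge\log n$. Write $f$ also for $f(W_t)$.

(i) If $\max\{Ef,1/n\}\le\eta\le1$, then $|\operatorname{Cov}(f,\nu_t)|\le C\sqrt L\,\eta\log(e/\eta)$. In particular, $|\operatorname{Cov}(f,\nu_t)|\le C\sqrt L$.

(ii) If $1\le m\le\min(n,t)$ and $v=m/n-\alpha(\tau)$, then
$$\Big|E(f\mid\nu_t=m)-Ef-\frac{\operatorname{Cov}(f,\nu_t)}{\sigma^2(\tau)}\,v\Big|\le CL\Big(\frac1n+v^2\Big).\tag{4.1}$$

**Proof:** *Step 1: exponential tilting.* For $z$ near zero put
$$\lambda=\frac1{1-z},\qquad s=-\log(1+z\lambda e^{\tau\lambda}),\qquad\kappa=-\log\big(q_{z,\tau}(0)e^\tau\lambda^\tau\big).$$
Direct substitution shows that, for $j\in\mathbb Z_+$,
$$q_{z,\tau}(j)=\pi_\tau(j)\exp\{s1_{\{j>0\}}+(j-\tau)\log\lambda-\kappa\}.\tag{4.2}$$
At $z=0$ we have $s=\kappa=0$ and $ds/dz=-e^\tau$. So there is an absolute $r_1>0$ such that $z$ and $\kappa$ are analytic functions of $s$ on $|s|\le r_1$, with $|z|\le r_0$. Their first three derivatives are bounded there, uniformly in $\tau\in[1/2,2]$. Both are real for real $s$, and hence $|\operatorname{Im}z|\le C|\operatorname{Im}s|$.

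Sum (4.2) over $j$ and differentiate in $s$. Since $q_{z,\tau}$ has mass $1$ and mean $\tau$, we obtain $\kappa'(s)=1-q_{z,\tau}(0)$. Thus
$$\kappa'(0)=\alpha(\tau),\qquad\kappa''(0)=\sigma^2(\tau).$$
When (4.2) is multiplied over the coordinates of $w\in\mathcal W_t$, the terms in $\log\lambda$ cancel. Consequently
$$E(fe^{s\nu_t})=e^{n\kappa(s)}G_f(s),\qquad G_f(s):=F(z(s)).\tag{4.3}$$
Theorem 3.1 and Cauchy's estimates on discs of radius $r_1/(2\sqrt L)$ give
$$|G_f^{(j)}(s)|\le CL^{j/2}e^{CL(\operatorname{Im}s)^2},\qquad|s|\le r_1/2,\quad j=0,1,2.\tag{4.4}$$
The constant function $1$ on $\mathcal W_t$ has cost at most $t+1\le e^{2L}$, so (4.4) also holds for $G_1$. We have $G_1(0)=1$. By (4.3), the ratio $\Psi=G_f/G_1$ satisfies $\Psi(0)=Ef$ and $\Psi'(0)=\operatorname{Cov}(f,\nu_t)$.

*Step 2: the covariance.* Let $H(\zeta)=F(ir_0\zeta/(2\sqrt L))$. By (3.10), $|H|\le C$ on $|\zeta|\le2$, and $|H|\le C\eta$ on $[-1,1]$. The Taylor polynomial of $H$ of degree $l=\lceil\log_2(2/\eta)\rceil$ differs from $H$ by at most $C2^{-l}\le C\eta$ on $[-1,1]$.

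Bernstein's inequality states that $|P'(0)|\le l\max_{[-1,1]}|P|$ for a polynomial $P$ of degree at most $l$. It gives $|H'(0)|\le Cl\eta$, so $|G_f'(0)|\le C\sqrt L\,l\eta$. Part (i) follows from $\Psi'(0)=G_f'(0)-(Ef)G_1'(0)$ and (4.4).

*Step 3: inversion.* Fix $0<\theta_0\le\min(1,r_1/4)$ such that $\operatorname{Re}\kappa''\ge c$ on $|s|\le2\theta_0$. Let $c_0$ be a small absolute constant, chosen after $\theta_0$.

By (i), the left side of (4.1) is at most $1+C\sqrt L|v|\le C(1+Lv^2)$. This proves (4.1) when $L(1/n+v^2)\ge c_0$. We may therefore assume that $L\le c_0n$ and $Lv^2\le c_0$. There is then a real $s_0$ with
$$\kappa'(s_0)=m/n,\qquad s_0=v/\sigma^2(\tau)+O(v^2),\qquad|s_0|\le C\sqrt{c_0/L}\le\theta_0.$$
As in the classical treatment of conditioned occupancy sums (Holst (1979)), Fourier inversion gives
$$I_f:=2\pi e^{s_0m-n\kappa(s_0)}E(f1_{\{\nu_t=m\}})=\int_{-\pi}^\pi e^{-i\theta m-n\kappa(s_0)}E\big(fe^{(s_0+i\theta)\nu_t}\big)\,d\theta.\tag{4.5}$$

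*Step 4: the range $\theta_0\le|\theta|\le\pi$.* Let $s=s_0+i\theta$. Let $\mu$ be the law of $(x,y)$ when all $2n$ coordinates are independent with law $\pi_{\tau/2}$. Then
$$\pi_t(t)\,E(fe^{s\nu_t})=\int f(x+y)\prod_je^{s1_{\{x_j+y_j>0\}}}\,d\mu.$$
Put $p_0=e^{-\tau/2}$ and $p_1=1-p_0$. The one-coordinate kernel in this integral depends only on which of its arguments vanish. Its operator norm on $L^2(\pi_{\tau/2})$ is therefore the norm of
$$\begin{pmatrix}p_0&e^s\sqrt{p_0p_1}\\ e^s\sqrt{p_0p_1}&e^sp_1\end{pmatrix}.$$
When $s_0=0$, the squared singular values sum to $1$, and the determinant has modulus $p_0p_1|1-e^{i\theta}|\ge c$. By continuity, there is an absolute $c_1>0$ such that the norm is at most $e^{-c_1}$ whenever $c_0$ is small.

It follows that the integral of the product kernel over a rectangle $R$ has modulus at most
$$\min\big\{e^{-c_1n}\mu(R)^{1/2},\ e^{|s_0|n}\mu(R)\big\}\le e^{(|s_0|-c_1)n/2}\mu(R)^{3/4}.$$
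By (3.1), the integrand in (4.5) has modulus at most $C\sqrt n\exp\{L+C|s_0|n-c_1n/2\}$. For small $c_0$ this is at most $Ce^{-cn}$.

*Step 5: the range $|\theta|\le\theta_0$.* By (4.3), the integrand is $\phi(\theta)G_f(s_0+i\theta)$, where
$$\phi(\theta)=\exp\{n[\kappa(s_0+i\theta)-\kappa(s_0)-i\theta\kappa'(s_0)]\}.$$
Taylor's formula gives
$$|\phi(\theta)|\le e^{-cn\theta^2},\qquad\big|\phi(\theta)-e^{-n\kappa''(s_0)\theta^2/2}\big|\le Cn|\theta|^3e^{-cn\theta^2}.$$
Integrating over $[-\theta_0,\theta_0]$, the real number $J_0=\int\phi$ satisfies $J_0\asymp n^{-1/2}$, and $\int\theta\phi(\theta)\,d\theta=O(n^{-3/2})$. By (4.4),
$$G_f(s_0+i\theta)=G_f(s_0)+i\theta G_f'(s_0)+O(L\theta^2e^{CL\theta^2}).$$
Since $L\le c_0n$, the factor $e^{CL\theta^2}$ is absorbed by the decay of $\phi$. Together with Step 4, this gives
$$I_f=J_0\{G_f(s_0)+O(L/n)\},\tag{4.6}$$
and the same holds with $1$ in place of $f$.

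Between $0$ and $s_0$, (4.4) gives $G_1=1+O(\sqrt{c_0})\ge1/2$, and hence $|\Psi''|\le CL$. Therefore
$$E(f\mid\nu_t=m)=\frac{I_f}{I_1}=\Psi(s_0)+O(L/n)=Ef+s_0\operatorname{Cov}(f,\nu_t)+O(L/n+Ls_0^2).$$
Substituting the expansion of $s_0$ and using (i) proves (4.1). ∎

Take $f=1$, $t=n$, $m=m_n$ and $L=2\log n$ in (4.5) and (4.6). Then $s_0=O(1/n)$, and we recover the classical estimate
$$P(\nu_n=m_n)\ge cn^{-1/2}.\tag{4.7}$$
Changing one draw changes $\nu_t$ by at most one. The bounded differences inequality (McDiarmid (1989)) therefore gives
$$P(|\nu_t-E\nu_t|\ge u)\le2e^{-2u^2/t},\qquad u>0.\tag{4.8}$$

**From now on, $L=K+\log n$.** By Lemma 3.1, a $[0,1]$-valued function of depth at most $K$ on $\mathcal W_t$, $t\le2n$, has cost at most $e^{2L}$. So Theorem 4.1 applies to it with this $L$, after a change of constants.

*Corollary 4.1.1:* For every $K\ge0$ and $1\le m\le n$,
$$\Delta_K(Q_{n,m})\le C\min\{1,\ L/n+\sqrt L\,|m/n-\alpha|\}.\tag{4.9}$$
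If $f:\mathcal W_n\to[0,1]$ has depth at most $K$, then $\operatorname{Var}E(f(W_n)\mid\nu_n)\le CL/n$.

Indeed, (4.9) is trivial when $\sqrt L|v|>1$. Otherwise $Lv^2\le\sqrt L|v|$, and Theorem 4.1 applies. The same argument bounds $|E(f\mid\nu_n=m)-Ef|$. Squaring and averaging over $m$ with (1.1) gives the variance bound.

The next theorem is the main result. It shows that, for $K\ge\log n$, no plan improves on (4.9) by more than a constant factor.

**Theorem 4.2.** Let $n\ge n_0$ and $1\le m\le n$, and let $K\ge\log n$ be an integer. Put
$$r=\min\Big\{1,\ \frac Kn+\sqrt K\,\Big|\frac mn-(1-e^{-1})\Big|\Big\}.$$
Then
$$c\,r\ \le\ \inf_{Q\in\mathcal Q_m}\Delta_K(Q)\ \le\ \Delta_K(Q_{n,m})\ \le\ C\,r.$$

**Proof:** The upper bound is (4.9). For the lower bound we may assume $K\le n$, since $\Delta_K$ is nondecreasing in $K$ and $r=1$ for $K\ge n$. Fix $Q\in\mathcal Q_m$.

Put $u=K/(100n)$. Independently of the resample, form a set $J$ by including each label independently with probability $u$. The statistic
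$$S_J(w)=\#\{j\in J:w_j>0\}$$
has depth at most $|J|$. For fixed $w$ it is binomial with parameters $\nu(w)$ and $u$. Its characteristic function at $\theta$, averaged over $J$, is thus $e^{\zeta m}$ under $Q$ and $Ee^{\zeta\nu_n}$ under Efron's plan, where
$$\zeta=\log(1-u+ue^{i\theta})=iu\theta+O(u\theta^2).$$

Let $Y=\nu_n-m$ and $V=(EY^2)^{1/2}$. By (1.1) and (4.8), $V^2\ge cn$ and $E|Y|^3\le CV^3$. For a small absolute constant $\varepsilon$, choose
$$h=\varepsilon\min\{\sqrt{u/n},\,1/V\},\qquad\theta=h/u\le10\varepsilon.$$
Then $\zeta=ih(1+O(\varepsilon))$ and $|\operatorname{Re}\zeta|\le C\varepsilon^2/n$. In particular, $1/2\le|e^{\zeta j}|\le2$ for $|j|\le n$. Since $hV\le\varepsilon$, Taylor's formula gives
$$Ee^{\zeta Y}-1=ih\,EY-\tfrac12h^2V^2+O\big(\varepsilon(h|EY|+h^2V^2)\big).$$
The first term is imaginary and the second is real, so they cannot cancel. Fixing $\varepsilon$ small enough, we obtain
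$$|Ee^{\zeta\nu_n}-e^{\zeta m}|\ge c\,(h|EY|+h^2V^2).$$

If $h=\varepsilon/V$, the right side is at least a positive constant. Otherwise it is at least $c(\sqrt K|EY|+K)/n$. Since $EY=\alpha n-m+O(1)$, it is at least $cr$ in both cases. So the total variation distance between the two laws of $S_J$, averaged over $J$, is at least $cr$.

Finally,
$$P(|J|\ge K)\le\binom nKu^K\le(e/100)^K\le n^{-3},$$
whereas $r\ge1/n$. For $n\ge n_0$, some fixed $J$ with $|J|\le K$ therefore gives a distance of at least $cr/2$. Every event determined by this $S_J$ has depth at most $K$. ∎

*Corollary 4.2.1:* For arbitrary data, compare Efron's plan with $Q_{n,m_n}$.

(a) The probabilities that the bootstrap mean lies in an intersection of $K$ half-spaces, in any dimension, differ by at most $C(K+\log n)/n$.

(b) The joint laws of any $d$ quantiles of real features differ by at most $Cd\log n/n$ in total variation.

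(c) The laws of the trajectory of an algorithm as in example (c) of Section 2 differ by at most $C(ldb+\log n)/n$ in total variation.

These follow from the depth bounds of Section 2, after increasing the depth to $\lceil\log n\rceil$ if necessary.

We turn to the sequential scheme (1.2). Let $N'$ have the law of $N$ and be independent of the draws. Put
$$\mathcal T=\{t\in\mathbb Z_+:|t-n|\le\sqrt n\log n\}.$$

**Theorem 4.3.** Let $B\subset\mathbb Z_+^n$ have depth at most $K$ on each $\mathcal W_t$, $t\in\mathcal T$, and put $Z_t=1_B(W_t)$. Suppose that $1/n\le\eta\le1$ and $P(Z_t\ne Z_n)\le\eta$ for all $t\in\mathcal T$. Then
$$|P(W_N\in B)-P(W_{N'}\in B)|\le C\Big\{\frac Ln+\eta\log\frac e\eta\,\sqrt{\frac Ln}\Big\}.\tag{4.10}$$
In particular, the left side is at most $C\sqrt{L/n}$ without any stability assumption.

**Proof:** The variable $N+1$ is a sum of independent geometric variables with success probabilities $1-j/n\ge e^{-1}$, $0\le j\le m_n$. Hence $EN=n+O(1)$ and $\operatorname{Var}N=O(n)$. Also $\{N\ge t\}=\{\nu_t\le m_n\}$, and $E\nu_t=n\alpha(t/n)+O(1)$ for $t\le2n$. So (4.8) gives $P(N\notin\mathcal T)\le C/n$. By the Cauchy–Schwarz inequality, $E[(N-n);N\in\mathcal T]=O(1)$.

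For $t\in\mathcal T$ put
$$v_t=\frac{m_n}n-\alpha(t/n)=-\frac{t-n}{en}+O\Big(\frac1n+\frac{(t-n)^2}{n^2}\Big).$$
The preceding estimates give
$$E[v_N;N\in\mathcal T]=O(1/n),\qquad E[v_N^2;N\in\mathcal T]=O(1/n).\tag{4.11}$$
Let $b_t=\operatorname{Cov}(Z_t,\nu_t)$, so that $|b_t|\le C\sqrt L$. By (2.1) and Theorem 4.1,
$$P(W_N\in B)-P(W_{N'}\in B)=E\Big[\frac{b_Nv_N}{\sigma^2(N/n)};N\in\mathcal T\Big]+O(L/n).\tag{4.12}$$

We show that $b_t$ varies slowly. Let $s<t$ belong to $\mathcal T$, with one of them equal to $n$. Since $E(n-\nu_t\mid W_s)=(1-1/n)^{t-s}(n-\nu_s)$,
$$b_t-(1-1/n)^{t-s}b_s=\operatorname{Cov}\big(f_+(W_t)-f_-(W_t),\nu_t\big),$$
where $f_\pm(w)=P(Z_t-Z_s=\pm1\mid W_t=w)$. Both functions have expectation at most $\eta$.

To bound their cost, let $|x|=j$ and $|y|=t-j$. List the labels counted by $x$, with repetitions and in increasing order, in positions $1,\dots,j$. List those counted by $y$ in the same way in the remaining positions. A set $J$ of $s$ positions selects a multiplicity vector $x_J+y_J$. For fixed $j$ and $J$, the vector $x_J$ depends only on $x$, and $y_J$ only on $y$.

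By exchangeability of the draws, $f_+(x+y)$ is the average over $J$ of
$$1\{x+y\in B,\ x_J+y_J\notin B\}.$$
For each $j$, this indicator is computed by $2K$ questions of the form $u(x)\le v(y)$. The same argument applies to $f_-$. By Lemma 3.1, both costs are at most $(t+1)5^{2K}\le e^{4L}$. Theorem 4.1(i) now yields
$$|b_t-b_n|\le C\sqrt L\,\{\eta\log(e/\eta)+|t-n|/n\},\qquad t\in\mathcal T.$$

Replace $b_N/\sigma^2(N/n)$ in (4.12) by $b_n/\sigma^2(1)$. By (4.11) and the Cauchy–Schwarz inequality, the error is at most
$$C\sqrt L\,\{\eta\log(e/\eta)n^{-1/2}+1/n\}.$$
The remaining term is $O(\sqrt L/n)$ by (4.11). This proves (4.10). The last assertion follows on taking $\eta=1$, since the left side never exceeds $1$. ∎

*Remark 1:* Some stability assumption is needed for an error $o(n^{-1/2})$. For $B=\{w:w_1=0,\ |w|>n\}$, the difference in (4.10) equals
$$E\big[1-m_n/n-(1-1/n)^N;\,N>n\big]=\frac{E(N-n)_+}{en}+O(1/n).$$
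This is of order $n^{-1/2}$, by the central limit theorem for $N$.

*Remark 2:* The proof of Theorem 4.3 uses only (2.1) and the bounds on the mean, variance and tails of $N$. It therefore also covers independent Poisson(1) multiplicities conditioned on $\nu=m_n$. There the size is a sum of $m_n$ independent zero-truncated Poisson variables, each of mean $1/\alpha$.

*Corollary 4.3.1 (Second-order correctness):* Consider a sequence of data sets and real statistics $\Pi_t=\Pi^{(n)}(W_t)$. Assume the following for large $n$, uniformly in $t\in\mathcal T$.

(a) $\sup_x|P(\Pi_t\le x)-H_n(x)|=o(n^{-1/2})$, where the functions $H_n$ have a common Lipschitz constant.

(b) There is a statistic $\tilde\Pi_t$ of depth at most $K$ on $\mathcal W_t$ with $P(|\Pi_t-\tilde\Pi_t|>1/n)\le n^{-2}$.

(c) $P(|\Pi_t-\Pi_n|>n^{-a})\le n^{-a}$ for a fixed $a\in(0,1/2]$.

If $K=O(n^b)$ with $0\le b<\min(2a,1/2)$, then
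$$\sup_x|P(\Pi_N\le x)-H_n(x)|=o(n^{-1/2}).$$
For the plan $Q_{n,m_n}$, the corresponding conclusion needs only (a) and (b) at $t=n$, together with $K=o(\sqrt n)$.

**Proof:** Under $Q_{n,m_n}$, the exceptional event in (b) has probability $O(n^{-3/2})$, by (4.7). Under the sequential plan it has probability at most $|\mathcal T|n^{-2}+P(N\notin\mathcal T)=O(1/n)$. Since $H_n$ is Lipschitz, we may replace $\Pi$ by $\tilde\Pi$ in (a) and in both conclusions, with error $O(1/n)$. The assertion about $Q_{n,m_n}$ now follows from (4.9).

The events $\{\tilde\Pi_t\le x\}$ and $\{\tilde\Pi_n\le x\}$ can differ only if
$$|\tilde\Pi_t-\tilde\Pi_n|>n^{-a}+2/n\qquad\text{or}\qquad|\tilde\Pi_n-x|\le n^{-a}+2/n.$$
By (a)–(c), this has probability $O(n^{-a})$, uniformly in $x$ and $t$. Theorem 4.3 therefore applies with $\eta$ a constant multiple of $n^{-a}$, and its bound is $o(n^{-1/2})$ by the condition on $b$. Averaging (a) over the independent size $N'$ completes the proof. ∎

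When $H_n$ approximates the sampling distribution of a pivot to within $o(n^{-1/2})$, the corollary says that the sequential bootstrap inherits second-order correctness. Condition (c) is a quantitative condition of the type introduced by Anscombe (1952).

Condition (b) holds with $K=O(d\log n)$ in the following common situation. The statistic is a function of $d$ bootstrap means, and it is Lipschitz outside an event of probability $n^{-2}$. The Lipschitz constant and the summands are bounded by a fixed power of $n$. It then suffices to locate each mean to $O(\log n)$ binary digits.

## 5. CONCLUDING REMARKS

Theorem 4.2 gives a quantitative verdict on the proposal to hold the information content constant. With $m=\lfloor(1-e^{-1})n\rfloor$ and the conditional plan, the fluctuation of $\nu_n$ can be removed at vanishing cost for all statistics of depth $o(n)$. For depth $o(\sqrt n)$ the cost is $o(n^{-1/2})$. No plan with fixed information content extends either range.

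By the second part of Lemma 3.1, Theorem 4.1 also covers every $[0,1]$-valued function of the multiplicities that two machines, sharing the resample in any way, can compute exactly by exchanging $K$ bits.

These results compare resampling plans applied to the same statistic. They do not assert that Efron's bootstrap is valid for a given problem, and they do not rule out other sampling fractions for particular statistics after rescaling. Sharpness is proved for $K\ge\log n$. We have not determined whether the term $\log n$ in (4.9) can be removed for smaller $K$.
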